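# RECOVERING THE TEACHER FROM THE LOSS CURVE OF ONLINE SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A loss curve is normally read as a record of when a model learns. We show that it can also disclose what the model learns. A two-layer network is trained by online SGD on a single-index teacher in dimension $N$. An observer sees the random initialization and one noisy loss value per step, but no data, gradients or later weights. For runs on the time scale of the initial plateau, the teacher can be recovered under some polynomial choice of hyperparameters if and only if its information exponent $p$ is at least four.

The negative half follows from a capacity bound: a run of gradient-flow duration $T$ discloses at most $(1+T)N^{o(1)}$ nats about its target. The positive half is a polynomial-time decoder, which isolates the escapes of single neurons in the curve and identifies them by their heights. For $p\ge5$ it works in the interacting mean-field scaling, and it succeeds while the population loss is still within $1/N$ of that of the zero network. For $p\in\{3,4\}$ and a small output layer it succeeds at duration $N^{1+\epsilon}$, so the capacity bound is sharp in its exponent.

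## 1 INTRODUCTION

Loss curves are often shared when data and trained weights are not, and the starting point of training is often public. Anonymous (2027) asks whether a loss curve shows which component has been learned, and when. For multi-spiked tensor PCA, that paper proves that the per-column loss terms report the order and the times of the recovery stages. Such a report names a column of the estimator, but not the direction that the column has found. We ask whether the total loss, one scalar per step, determines the direction itself.

**Escape times are measurements.** Suppose the teacher has direction $v$ and information exponent $p\ge3$. A neuron with small initial overlap $m=\langle v,w\rangle>0$ leaves its plateau after a time proportional to $m^{-(p-2)}$ (Ben Arous et al., 2021). Read backwards, this law turns an escape time into a measurement of $v$ along a known vector. A wide network performs more than $N$ such measurements in a single run.

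**Can the measurements be read?** The curve does not say which neuron has escaped. At width $k$, one escape changes the loss by order $1/k$, on top of the drift caused by all other neurons. The neurons also interact, which could make their escapes coincide. We show that most early escapes are well separated, and that a high-order finite difference removes the drift. The height of the remaining pulse gives the neuron's output weight to accuracy $o(1/k)$, which identifies it. Informally, **for $p\ge5$ the observer learns the teacher before the network has made visible progress.**

**What the curve cannot carry.** Decreasing the step size produces more loss values and averages out their noise. One might expect every teacher to be exposed at a small enough polynomial step size. This is false. On a short interval of flow time, the law of the losses is nearly determined by $O(\log N)$ numbers. Information therefore accumulates with flow time, almost regardless of the number of steps. Describing $v$ takes order $N$ nats, and the plateau lasts $N^{(p-2)/2}$. The two scales meet at $p=4$.

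### 1.1 Our Contributions

- **A capacity bound.** For any bounded centered target, the loss curve discloses at most $(1+T)N^{o(1)}$ nats, at every polynomial width and every polynomial step size $\eta\le1/N$ (Theorem 3.1).
- **Recovery from the curve.** For $p\ge5$, a polynomial-time decoder recovers the teacher from one run of a mean-field network on the square loss (Theorem 3.2).
- **The threshold.** For $p\in\{3,4\}$, the shortest duration that permits recovery is $N^{1+o(1)}$ (Theorems 3.1 and 3.3). On the plateau time scale, recovery is therefore possible exactly when $p\ge4$ (Corollary 3.4).

The recovery results use distinct random output weights and step sizes far below those needed for learning. Section 4 discusses these restrictions.

**Related work.** That the initialization fixes the order and times of learning is known for tensor PCA (Ben Arous et al., 2026) and for shallow networks (Ren et al., 2025). Anonymous (2027) makes those times observable, and is the starting point of this paper. Glasgow et al. (2025) prove propagation of chaos over polynomial times for mean-field networks with single-index teachers. We need a different kind of control, on the spacing of individual escapes.

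The closest inverse result we know is that of Yang (2026): for quadratic networks, an exact scalar learning curve identifies the initial matrix up to symmetries. Our question concerns the teacher and a noisy curve in growing dimension, where Theorem 3.1 is a real obstruction. Aggarwal et al. (2021) infer labels from the losses of predictions designed by an attacker, whereas our observer chooses nothing. Karlov & Kravatskiy (2026) study scalar training logs empirically.

Our proofs use several standard devices: covering bounds on mutual information (Yang & Barron, 1999), moment comparison of Gaussian mixtures (Wu & Yang, 2020), a cavity construction, and a spectral estimator of the kind used in phase retrieval (Netrapalli et al., 2013).

## 2 SETTING

### 2.1 Model and online dynamics

Let $\sigma$ be smooth, with $\sigma$ and each of its derivatives bounded. Assume that it has mean zero and variance one under the standard Gaussian law. For standard Gaussians $X,X'$ with correlation $q$, the Hermite expansion gives

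$$\phi(q):=\mathbb E\,\sigma(X)\sigma(X')=\sum_{i\ge p}c_iq^i,\qquad c_i\ge0,\quad c_p>0 .$$

The integer $p$ is the *information exponent*, and $\phi\in C^\infty[-1,1]$. In the recovery results $\sigma$ is even or odd. Trigonometric polynomials give examples for every $p$.

The samples are independent, with $x_n\sim\mathcal N(0,I_N)$, $\xi_n\sim\mathcal N(0,1)$ and $y_n=f_*(x_n)+\xi_n$. Unless stated otherwise, $f_*(x)=\sigma(\langle v,x\rangle)$ for an unknown unit vector $v$. The network is

$$f_W(x)=\sum_{j=1}^k b_j\,\sigma(\langle w_j,x\rangle),\qquad b_j=\gamma a_j/k,\qquad 0<\gamma\le2 .$$

The *seed* $\omega$ consists of independent weights $a_j$, uniform on $[1,2]$, and independent uniform unit vectors $w_{j,0}$. With $r_n=y_n-f_{W_{n-1}}(x_n)$ and $P_w=I-ww^\top$, spherical online SGD is

$$w_{j,n}=\frac{w_{j,n-1}+\eta G_{j,n}}{\|w_{j,n-1}+\eta G_{j,n}\|},\qquad G_{j,n}=a_jr_n\,\sigma'(\langle w_{j,n-1},x_n\rangle)\,P_{w_{j,n-1}}x_n. \tag{1}$$

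Step $n$ occurs at flow time $\eta n$. The *loss curve* of a run of duration $T$ is $\ell^T=(\ell_n)_{n\le T/\eta}$, where $\ell_n=r_n^2/2$. The observer knows $\sigma$, the hyperparameters, $\omega$ and $\ell^T$.

Constants $c,C>0$ do not depend on $N$, and inequalities are asserted for large $N$. "With high probability" means with probability tending to one.

### 2.2 Latent escape times

Put $m_j=\langle v,w_j\rangle$ and $Q_{jl}=\langle w_j,w_l\rangle$. At state $W$, the mean loss is $L(W)$ and the mean of $G_j$ is $a_jF_j(W)$, where

$$L=1-\sum_jb_j\phi(m_j)+\frac12\sum_{j,l}b_jb_l\phi(Q_{jl}),\qquad F_j=P_{w_j}\Big[\phi'(m_j)v-\sum_{l\ne j}b_l\phi'(Q_{jl})w_l\Big]. \tag{2}$$

The spherical gradient of $L$ in $w_j$ is $-b_jF_j$. Without interaction, $\dot m_j=a_jg(m_j)$, where $g(m)=\phi'(m)(1-m^2)$. For $p\ge3$, define the clock coordinate

$$\Theta(m)=\int_{1/2}^m\frac{du}{g(u)},\qquad \Theta(m)\sim-\frac{m^{2-p}}{p(p-2)c_p}\quad(m\downarrow0). \tag{3}$$

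It is an increasing bijection from $(0,1)$ to $\mathbb R$. The *free escape time* of neuron $j$ is $\tau_j^0=-\Theta(m_j(0))/a_j$, with $\tau^0_j=\infty$ if $m_j(0)\le0$.

### 2.3 Parameter regimes

Write $\zeta=\sqrt{(\log N)/N}$.

**Regime I (mean-field).** Here $p\ge5$, $\gamma$ is fixed, $\eta\le N^{-4p}$, and $k=\lceil N^\kappa\rceil$ with $2<\kappa<(2p-1)/4$. Fix $\delta\in(0,1/20)$ with $\kappa>2+11\delta$ and $2\kappa<p-\frac12-3\delta$. For $i=1,2,3$ set

$$\mu_i=\sqrt{2(\kappa-1-i\delta)}\,\zeta,\qquad T_i=-\Theta(\mu_i)/2,\qquad T=T_2,\qquad \Delta=TN^{-1-7\delta}.$$

The times $T_1<T_2<T_3$ and their differences are all of order $\zeta^{2-p}$.

**Regime II (small output layer).** Here $p\in\{3,4\}$, $\gamma=N^{-5}$ and $\eta\le N^{-24}$. For any fixed $\delta\in(0,1/20)$ set

$$T_1=N^{1+4\delta},\qquad T=2T_1,\qquad k=\lceil N^{1/2+\delta}T_1^{1/(p-2)}\rceil,\qquad\Delta=N^\delta .$$

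In both regimes the decoder examines the window $\mathcal W=[T_1/2,T_1]$.

### 2.4 Observable statistics

Fix an integer $D\geq1$ with $k^2\Delta^{-D/(p-2)}\le1/N$, and a small constant $h\le1/(D+2)$. Let $\nabla_hf(t)=(f(t+h)-f(t))/h$. From the cumulative loss $\mathcal C(t)=\eta\sum_{n\le t/\eta}\ell_n$, form

$$Z(t)=-\frac k\gamma\,\nabla_h^{D+2}\mathcal C(t),\qquad R(t)=2\big(\mathcal C(t+1)-\mathcal C(t)\big)-1-\sum_jb_j^2. \tag{4}$$

The statistic $Z$ detects escapes, and $R$ measures how much of the teacher is still unfitted.

To calibrate $Z$, let $\chi(m)=\phi'(m)^2(1-m^2)$, and let $V$ be a sum of $D+2$ independent uniform variables on $[0,1]$. Define

$$Z_\alpha(m)=\mathbb E\Big[\frac{d^D}{dt^D}\,\alpha^2\chi(\bar m(t))\Big|_{t=hV}\Big],\qquad M(\alpha)=\max_{0<m<1}|Z_\alpha(m)|, \tag{5}$$

where $\dot{\bar m}=\alpha g(\bar m)$ and $\bar m(0)=m$. The function $M$ does not depend on $N$. It is invertible on $[1/2,3]$ by Lemma C.1.

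A *peak* is a time $t\in\eta\mathbb Z\cap\mathcal W$ with $|Z(t)|\ge M(1/2)$ that is the first maximizer of $|Z|$ on $\eta\mathbb Z\cap[t-\Delta,t+\Delta]$. Distinct peaks are more than $\Delta$ apart.

## 3 MAIN RESULTS

### 3.1 The decoder

**Algorithm 1** Teacher recovery from a loss curve

**Input:** the seed, the loss curve and the parameters of Section 2. **State:** $\widehat J=\varnothing$.

1. For each peak $t$, compute $\widehat a=M^{-1}(|Z(t)|)/\sqrt{R(t-2\Delta)}$. Skip the peak if this is undefined.
2. For each such $\widehat a$, add to $\widehat J$ an index $j$ minimizing $|a_j-\widehat a|$.
3. Form $\widehat\Sigma=\sum_{j\in\widehat J}(w_{j,0}w_{j,0}^\top-I/N)$.

**Output:** a unit eigenvector $\widehat v$ of $\widehat\Sigma$ whose eigenvalue has the largest modulus.

Given evaluations of the fixed function $M$, the running time is polynomial in $N$ and $1/\eta$.

### 3.2 Theoretical guarantees

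**Theorem 3.1 (Capacity of the loss curve).** *Fix $A\ge1$ and $\epsilon>0$. Let $f_*$ be any random function, independent of the seed and of $(x_n,\xi_n)_n$, with $|f_*|\le A$ and $\mathbb E_xf_*(x)=0$. If $k\le N^A$ and $N^{-A}\le\eta\le1/N$, then for every $T\ge0$,*

$$I(f_*;\ell^T\mid\omega)\le C(1+T)N^\epsilon, \tag{6}$$

*where $C$ depends only on $A,\epsilon,\sigma$. For a single-index teacher with uniform $v$, every unit-vector estimator $\widehat v(\omega,\ell^T)$ satisfies*

$$\mathbb E\langle\widehat v,v\rangle^2\le\frac{4\,(I(v;\ell^T\mid\omega)+1)}N\le C(1+T)N^{\epsilon-1}. \tag{7}$$

**Theorem 3.2 (Recovery in the mean-field scaling).** *In Regime I, for every $v$, with high probability,*

$$\min_\pm\|\widehat v\pm v\|\le N^{-\delta/3}\qquad\text{and}\qquad\max_{n\le T/\eta}|L(W_n)-1|\le1/N .$$

Here $T\asymp(N/\log N)^{(p-2)/2}$, and $1$ is the population loss of the zero network.

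**Theorem 3.3 (Recovery at capacity).** *In Regime II, for every $v$, with high probability $\min_\pm\|\widehat v\pm v\|\le N^{-\delta/3}$.*

By (7), such a run discloses at least $(1/4-o(1))N$ nats in duration $2N^{1+4\delta}$. Since $\delta$ is arbitrarily small, $T$ cannot be replaced by $T^{1-c}$ in (6).

**Corollary 3.4 (Threshold at exponent four).** *Let $\sigma$ be even or odd, and let $v$ be uniform. Call a run admissible if $k$ and $1/\eta$ are polynomially bounded and $\eta\le1/N$. The following are equivalent.*

1. *$p\ge4$.*
2. *For every $\epsilon>0$, some admissible run of duration $T\le N^{\max(p-2,0)/2+\epsilon}$ has an estimator with $|\langle\widehat v(\omega,\ell^T),v\rangle|\to1$ in probability.*

*Proof.* For $p\le3$, take $\epsilon<1/4$ and apply (7). For $p=4$ use Theorem 3.3, and for $p\ge5$ use Theorem 3.2. ∎

**Finite precision.** The recovery proofs use the curve only through Lemma B.1. They therefore tolerate arbitrary errors in each loss value of size $N^{-p}$ in Regime I and $N^{-9}$ in Regime II.

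**Tensor PCA.** Theorems 3.2 and 3.3 also hold for least-squares fitting of $\mathcal T=\sum_jb_jw_j^{\otimes p}$ to fresh tensors $Y^n=\sqrt N v^{\otimes p}+\text{noise}$, with i.i.d. centered noise entries of fixed variance. Take $\ell_n=1+\frac12\|\mathcal T\|^2-N^{-1/2}\langle Y^n,\mathcal T\rangle$, and let $G_{j,n}$ be $-k/\gamma$ times its spherical gradient. Then (2) holds with $\phi(q)=q^p$, as do the second-moment bounds used in Lemma B.1.

**Why width matters.** If $k<N$, the law of the curve is unchanged by rotations of $v$ that fix every $w_{j,0}$. For uniform $v$, this gives $\mathbb E\langle\widehat v,v\rangle^2\le(k+1)/N$. The same argument applies to the fixed-rank algorithm of Anonymous (2027) under Gaussian noise. Its clocks report the stages but cannot reveal the spikes.

## 4 CONCLUSION

Together with the initialization, a scalar loss curve can determine the teacher. The amount it discloses is limited by flow time, so long plateaus are what make recovery possible.

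Three cases remain open. For $p=4$ we prove recovery only with a small output layer. We do not know whether efficient recovery survives equal output weights, since the decoder uses those weights as labels. Our step-size exponents are not optimized, and we make no claim about sample-optimal runs. The results are asymptotic, and we report no experiments.

## STATEMENT ON THE USE OF AI

This paper and its proofs were produced by an AI system. The proofs have not been checked with a proof assistant.

## A CAPACITY OF THE LOSS CURVE

### A.1 Smooth observables are locally polynomial in time

In this subsection we condition on $f_*$ and the seed. Let $\mathcal B$ be the product of $k$ closed unit balls, with norm $\|W\|_*=\max_j\|w_j\|$. For a sample $(x,\xi)$, put $r=f_*(x)+\xi-f_W(x)$ and

$$G_j=a_jr\,\sigma'(\langle w_j,x\rangle)\big(\|w_j\|^2x-\langle w_j,x\rangle w_j\big),\qquad\Psi_j(W)=\frac{w_j+\eta G_j}{\sqrt{1+\eta^2\|G_j\|^2}} .$$

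Since $G_j\perp w_j$, the map $\Psi$ sends $\mathcal B$ into itself and agrees with (1) on unit vectors. For smooth $\Phi:\mathcal B\to\mathbb R$, let $|\Phi|_q$ be the supremum over $\mathcal B$ of the multilinear $\|\cdot\|_*$-norms of its derivatives of orders $0,\dots,q$.

**Lemma A.1 (One step).** *For every fixed $q$ there is $\Lambda\le C(\log N)^C$ with the following property. For $W\in\mathcal B$, $i\le q$, and deterministic directions $H_1,\dots,H_i$ of norm at most one,*

$$\big\|\mathrm d^i(\Phi\circ\Psi-\Phi)(W)[H_1,\dots,H_i]\big\|_{L^2}\le\Lambda\eta\,|\Phi|_{i+2}.$$

*Proof.* Write $X\preceq z$ if every fixed $L^s$ norm of $X$ is at most $z$ times a power of $\log N$. Let $\partial$ denote differentiation along any subset of the directions, including the empty one. Since $k\le N^A$,

$$\Upsilon:=1+|\xi|+\max_j\Big(|\langle w_j,x\rangle|+\sum_{l\le i}|\langle (H_l)_j,x\rangle|\Big)\preceq1 .$$

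Because $\sum_jb_j\le4$, the product rule gives $\partial G_j=s_jx+z_j$ with $|s_j|+\|z_j\|\le C\Upsilon^C$. Hence $\|\partial G\|_*\preceq\sqrt N$.

A deterministic linear functional $u$ of norm at most one has the form $\sum_j\langle u_j,\cdot\rangle$ with $\sum_j\|u_j\|\le1$. The Minkowski and Hölder inequalities give the better bound $u(\partial G)\preceq1$.

Put $U=\Psi-\mathrm{id}$. Then $U_j-\eta G_j=(w_j+\eta G_j)\,\psi(\eta^2\|G_j\|^2)$, where $\psi(s)=(1+s)^{-1/2}-1$. On $[0,\infty)$ we have $|\psi(s)|\le s$, and every derivative of $\psi$ is bounded. Thus $\|\partial(U-\eta G)\|_*\preceq\eta^2N\le\eta$. It follows that

$$u(\partial U)\preceq\eta,\qquad\|\partial U\|_*\preceq\sqrt\eta .$$

As $\mathcal B$ is convex,

$$\Phi(\Psi(W))-\Phi(W)=\mathrm d\Phi(W)[U]+\int_0^1(1-s)\,\mathrm d^2\Phi(W+sU)[U,U]\,ds .$$

Differentiate $i$ times. Each term from the first summand is a deterministic functional, of norm at most $|\Phi|_{i+1}$, applied to some $\partial U$. Each term from the integral is bounded by $|\Phi|_{i+2}$ times two factors $\|\partial U\|_*$ and at most $i$ factors $1+\|\partial U\|_*$. Both kinds are $\preceq\eta|\Phi|_{i+2}$. ∎

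Define $\Phi_0=\Phi$ and $\Phi_{i+1}=\mathbb E[\Phi_i\circ\Psi]-\Phi_i$. Fix an integer $d$, and take $\Lambda$ from Lemma A.1 with $q=2d$. Then

$$|\Phi_i|_{2(d-i)}\le(\Lambda\eta)^i|\Phi|_{2d}\qquad(0\le i\le d). \tag{8}$$

**Lemma A.2 (Polynomial prediction).** *If $B\Lambda\eta\le1$, then for every $n_0$ and $0\le n\le B$,*

$$\Big\|\Phi(W_{n_0+n})-\sum_{i<d}\binom ni\Phi_i(W_{n_0})\Big\|_{L^2}\le\big[(B\Lambda\eta)^d+d\sqrt B\,\Lambda\eta\big]|\Phi|_{2d}.$$

*Proof.* Let $E_i(n)=\Phi_i(W_{n_0+n})-\sum_{l<d-i}\binom nl\Phi_{i+l}(W_{n_0})$. Doob's decomposition and the identity $\sum_{s<n}\binom sl=\binom n{l+1}$ give

$$E_i(n)=\sum_{s<n}E_{i+1}(s)+\mathcal M_i(n)\qquad(i<d),$$

where $\mathcal M_i$ is a martingale started at zero. Lemma A.1 and (8) yield

$$\|\mathcal M_i(n)\|_{L^2}\le\sqrt B(\Lambda\eta)^{i+1}|\Phi|_{2d},\qquad |E_d|\le(\Lambda\eta)^d|\Phi|_{2d}.$$

Iterate from $i=d-1$ down to $i=0$. ∎

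**Role of Lemma A.2.** Over a block of $B$ steps, the squared martingale errors add up to $O((B\Lambda\eta)^2)$. The randomness of SGD therefore costs only a bounded amount of information per block.

### A.2 Proof of Theorem 3.1

**Moments control relative entropy.** Put $A'=A+4\|\sigma\|_\infty$, and let $\mathcal P$ be the set of centered laws on $[-A',A']$. For $\pi\in\mathcal P$, let $\mathbf m(\pi)=\big(\int u^q\,d\pi/\sqrt{q!}\big)_{q\ge1}$. Write $\varphi$ for the standard Gaussian law. The density of $\pi*\varphi$ relative to $\varphi$ is

$$\int e^{ru-u^2/2}\,d\pi(u)=1+\sum_{q\ge1}\mathbf m_q(\pi)\frac{\mathrm{He}_q(r)}{\sqrt{q!}} .$$

It is at least $e^{-A'^2/2}$ by Jensen's inequality. Bounding relative entropy by $\chi^2$ and using Hermite orthogonality gives

$$\mathrm{KL}(\pi*\varphi\,\|\,\pi'*\varphi)\le e^{A'^2/2}\,\|\mathbf m(\pi)-\mathbf m(\pi')\|_2^2. \tag{9}$$

At state $W$, the next residual has law $\pi_W*\varphi$, where $\pi_W\in\mathcal P$ is the law of $f_*(x)-f_W(x)$. Put $\Phi^{(q)}(W)=\mathbb E_x(f_*-f_W)^q/\sqrt{q!}$. Derivatives of $f_W$ along unit directions have bounded moments, by Minkowski's inequality. Hence

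$$|\Phi^{(q)}|_{2d}\le Cq^{2d}A'^q/\sqrt{q!},$$

which is square-summable in $q$. The coordinates $q>\log N$ contribute at most $N^{-A}$ to $\|\mathbf m(\pi)\|_2^2$, for every $\pi\in\mathcal P$.

**A short code for each block.** We may assume $\epsilon<1$. Choose $d\ge2A/\epsilon$, and split the steps into blocks of length $B=\lceil\eta^{-1}N^{-\epsilon/2}\rceil$. Then $B\le N^A$ and $B\Lambda\eta\le N^{-\epsilon/4}$.

The code of the block starting from $W_{n_0}$ lists the numbers

$$B^i\Phi_i^{(q)}(W_{n_0}),\qquad i<d,\quad q\le\log N,$$

rounded to multiples of $N^{-A}$. These numbers are bounded by (8), so the code has entropy at most $C\log^2N$.

The polynomial in Lemma A.2 turns the code into predictions $\widehat{\mathbf m}_n$ of $\mathbf m(\pi_{W_{n_0+n}})$, with coordinates beyond $\log N$ set to zero. Adding the prediction, rounding and truncation errors gives

$$\sum_{n<B}\mathbb E\|\mathbf m(\pi_{W_{n_0+n}})-\widehat{\mathbf m}_n\|_2^2\le C\big[BN^{-d\epsilon/2}+(B\Lambda\eta)^2+BN^{-2A}\log N+BN^{-A}\big]\le C. \tag{10}$$

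Choose $\widehat\pi_n\in\mathcal P$ whose moment vector is nearest to $\widehat{\mathbf m}_n$. It exists by compactness and depends only on the code. Replacing $\widehat{\mathbf m}_n$ by $\mathbf m(\widehat\pi_n)$ at most doubles each distance in (10).

**The chain rule.** Reveal the seed and then, block by block, the code followed by the residuals. This sequence determines $\ell^T$. Each code adds at most $C\log^2N$ to the mutual information with $f_*$.

Given everything revealed before it, the residual $r_{n_0+n+1}$ adds at most its conditional mutual information with $(f_*,W_{n_0+n})$. That is at most

$$\mathbb E\,\mathrm{KL}(\pi_{W_{n_0+n}}*\varphi\,\|\,\widehat\pi_n*\varphi),$$

because the true predictive law minimizes expected relative entropy among laws determined by the past. By (9) and (10), these terms sum to at most $C$ per block. There are at most $1+TN^{\epsilon/2}$ blocks, which proves (6).

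For a fixed unit vector $e$ and uniform $v$, we have $\mathbb E\langle e,v\rangle^{2i}\le(2i-1)!!\,N^{-i}$. Therefore

$$\mathbb E\exp(N\langle e,v\rangle^2/4)\le\sqrt2. \tag{11}$$

The Donsker–Varadhan inequality gives $\frac N4\mathbb E\langle\widehat v,v\rangle^2\le I(v;\omega,\ell^T)+\log\sqrt2$. Since $v$ is independent of $\omega$ and affects the curve only through $f_*$, (7) follows. ∎

## B ESCAPE DYNAMICS

If $\sigma$ is even, replacing $w_j$ by $-w_j$ throughout a run changes neither the losses nor the decoder's output. In that case we assume $m_j(0)\ge0$. In both cases write

$$w_{j,0}=m_j(0)v+\sqrt{1-m_j(0)^2}\,u_j .$$

The $u_j$ are independent uniform unit vectors in $v^\perp$, independent of all pairs $(a_l,m_l(0))$. We repeatedly use $|\phi^{(i)}(q)|\le C|q|^{p-i}$ for $i\le2$, and $\phi'(q)\ge cq^{p-1}$ on $[0,1]$.

### B.1 From SGD to an approximate flow

Put $\varepsilon=N^{-p}$ in Regime I and $\varepsilon=N^{-9}$ in Regime II. In both, $k\sqrt{\eta NT}=o(\varepsilon)$.

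**Lemma B.1.** *With high probability there is a Lipschitz path $W(t)$ of unit vectors on $[0,T]$, with $W(0)=W_0$ and $\|W(t)-W_{\lfloor t/\eta\rfloor}\|_*\le\varepsilon$, such that*

$$\|\dot w_j-a_jF_j(W)\|\le\varepsilon\ \text{ a.e.},\qquad\Big|\mathcal C(t')-\mathcal C(t)-\int_t^{t'}L(W(u))\,du\Big|\le\varepsilon\quad(0\le t'-t\le1). \tag{12}$$

*Proof.* Write $w_{j,n}=w_{j,0}+\eta\sum_{i<n}a_jF_j(W_i)+e_{j,n}$. Normalization in (1) moves a point by at most $\eta^2\|G_{j,n}\|^2$, and $\mathbb E\|G_{j,n}\|^2\le CN$. Doob's inequality gives

$$\mathbb E\max_n\|e_{j,n}\|\le C(\sqrt{\eta NT}+\eta NT).$$

Summing over $j$ shows that $\max_{j,n}\|e_{j,n}\|=o(\varepsilon)$ with high probability. Likewise $\mathbb E\ell_n^2\le C$, so the martingale $\eta\sum_n(\ell_n-L(W_{n-1}))$ is uniformly $o(\varepsilon)$ with high probability.

Put $\widetilde w_j(t)=w_{j,0}+\int_0^ta_jF_j(W_{\lfloor u/\eta\rfloor})\,du$ and $w_j=\widetilde w_j/\|\widetilde w_j\|$. Both are within $o(\varepsilon)$ of $w_{j,\lfloor t/\eta\rfloor}$, and $\dot w_j=P_{w_j}\dot{\widetilde w}_j/\|\widetilde w_j\|$. The claims follow because $F_j$ and $L$ are bounded and $C$-Lipschitz for $\|\cdot\|_*$. ∎

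From now on we work with this path. The *escape time* $\tau_j$ is the first $t\le T$ with $m_j(t)=1/2$, or $\infty$ if there is none.

### B.2 Geometry in Regime I

The density of $m_j(0)$ is at most $C\sqrt Ne^{-(N-3)m^2/2}$, and $\mathbb P(m_j(0)\ge z\zeta)=N^{-z^2/2+o(1)}$ locally uniformly in $z>0$.

The event $\tau^0_j\le T_i$ requires $m_j(0)\ge\mu_i$. By (3), it is implied by $a_j\ge2-1/\log N$ together with $m_j(0)\ge(1+o(1))\mu_i$, for a suitable $o(1)$. Hence

$$k\,\mathbb P(\tau_j^0\le T_i)=N^{1+i\delta+o(1)}. \tag{13}$$

The same upper bound shows that $\mathbb P(\tau^0_j\le T_1/2)$ is smaller than $\mathbb P(\tau^0_j\le T_1)$ by a power of $N$.

The density of $\Theta(m_j(0))$ at $\Theta(m)$ is at most $C\sqrt Ne^{-(N-3)m^2/2}m^{p-1}$. This expression decreases for $m\ge\mu_3$, so

$$\text{the density of }\Theta(m_j(0))\text{ on }[-2T_3,\infty)\text{ is at most }\frac{N^{1+3\delta+o(1)}}{kT}. \tag{14}$$

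Call $j$ *fast* if $\tau_j^0\le T_3$, and *slow* otherwise. Let $\mathcal A$ and $\mathcal S$ be the two sets. Put $\beta=N^{1+4\delta}/k$, so that $\zeta^p\le1/k\le\beta=o(1/N)$.

Binomial concentration, a union bound, and (11) in dimension $N-1$ applied on a net give, with high probability,

$$|\mathcal A|=N^{1+3\delta+o(1)}\le\beta k,\qquad|m_j(0)|+|\langle u_j,u_l\rangle|\le C\zeta\ \ (j\ne l),\qquad\Big\|\sum_ju_ju_j^\top\Big\|\le\frac{Ck}N. \tag{15}$$

**Lemma B.2.** *Assume (12) and (15). Let $d_j$ be the distance from $w_j$ to $\operatorname{span}(v,u_j)$. On $[0,T]$ the following hold.*

1. *$d_j\le C\zeta^2$, and $|Q_{jl}-m_jm_l|\le C\zeta$ for $l\ne j$.*
2. *Slow neurons satisfy $|m_l|\le C\zeta$, and $\sum_{l\in\mathcal S}b_l|\langle e,w_l\rangle|\le C\zeta$ for every unit vector $e$. Together they contribute $O(\zeta^p)$ to the interaction sum in any $F_j$.*
3. *A fast neuron satisfies $\frac d{dt}\Theta(m_j)=a_j(1+O(\zeta))$ before $\tau_j$. Afterwards $m_j\ge1/2$ and $\|w_j-v\|\le Ce^{-c(t-\tau_j)}+C\beta$.*

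*Parts 1 and 2 also hold for the exact flow of the network with the fast neurons removed.*

*Proof.* Stop when some $d_j$ reaches $\zeta$, or some slow $|m_j|$ reaches $C_1\zeta$, where $C_1$ is a large constant. Until then, $w_j-m_jv$ is within $\zeta$ of a multiple of $u_j$ of length at most one. Thus (15) gives the bound on $Q_{jl}$ and, by Cauchy–Schwarz, the bound on $\sum_{\mathcal S}b_l|\langle e,w_l\rangle|$.

For slow $l\neq j$ we have $|\phi'(Q_{jl})|\le C\zeta^{p-1}$, so the slow neurons contribute $O(\zeta^p)$ to $F_j$. The fast ones contribute $O(\beta(|m_j|+\zeta)^{p-1})$. Therefore

$$\dot w_j=a_j\phi'(m_j)P_{w_j}v+O(\zeta^p+\beta|m_j|^{p-1}). \tag{16}$$

In particular, $\frac d{dt}\Theta(m_j)=a_j(1+O(\zeta))$ whenever $\mu_3\le m_j\le1/2$. Fast neurons start at or above $\mu_3$. They therefore increase until they reach $1/2$, and cannot return below it.

Suppose that a slow neuron has $m_j(t)\ge\mu_3$. Go back to the last time when $m_j=\mu_3$, or to time zero if there is none. At that time $\Theta(m_j)\le-a_jT_3$, so $\Theta(m_j(t))\le-(T_3-T)/2$. By (3), $m_j(t)\le C_0\zeta$ with $C_0$ independent of $C_1$.

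For even $\sigma$, the same argument applies to $-m_j$. For odd $\sigma$, (16) gives $\dot m_j>0$ when $-C_1\zeta\le m_j\le-\mu_3$, so $m_j\ge\min(m_j(0),-\mu_3)$. For $C_1$ large, no slow overlap causes the stop.

If $\Pi$ is a fixed orthogonal projection with $\Pi v=0$, then (16) gives

$$\frac d{dt}\|\Pi w_j\|\le-a_jm_j\phi'(m_j)\|\Pi w_j\|+C(\zeta^p+\beta|m_j|^{p-1}). \tag{17}$$

Take $\|\Pi w_j\|=d_j$, which vanishes initially. For slow $j$ the right side is at most $C\zeta^p$, so $d_j\le C\zeta^pT\le C\zeta^2$.

For fast $j$, we have $\dot m_j\ge cm_j^{p-1}$ before escape, so the integral of $m_j^{p-1}$ up to escape is bounded. After escape, the damping rate in (17) is at least $c$. Hence $d_j\le C(\zeta^2+\beta)\le C\zeta^2$, and the stop never occurs.

Taking $\Pi=I-vv^\top$ in (17) gives the last bound in part 3. Removing the fast neurons only deletes terms from this argument. ∎

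### B.3 Spacing of escapes in Regime I

Lemma B.2 locates each escape only within $O(\zeta T)$, which is much larger than the typical gap between escapes. To separate them, we compare them with conditionally independent times. Call an escape *crowded* if another escape lies within $5\Delta$ of it.

**Lemma B.3.** *With high probability, every interval of length $\Delta$ contains at most $C$ escapes, and at most $N$ escapes are crowded.*

*Proof.* **Step 1. Remove the fast neurons.** Let $(\bar w_l)_{l\in\mathcal S}$ be the exact flow of the slow neurons alone, with the same $b_l$ and initial values. In both systems, all slow overlaps $m_l$ and $Q_{ll'}$ with $l\neq l'$ are $O(\zeta)$. The slow vector fields at the two configurations therefore differ by at most $C\zeta^{p-2}\max_l\|w_l-\bar w_l\|$.

The fast neurons and the error in (12) add $O(\beta\zeta^{p-1})$. Since $\zeta^{p-2}T\le C$, Grönwall's inequality gives

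$$\max_{l\in\mathcal S}\|w_l-\bar w_l\|\le C\beta\zeta. \tag{18}$$

**Step 2. A scalar equation for each fast neuron.** Define

$$\Gamma_t(x)=\sum_{l\in\mathcal S}b_l\,\phi'(\langle x,\bar w_l\rangle)\big(\langle v,\bar w_l\rangle-\langle x,\bar w_l\rangle\langle x,v\rangle\big).$$

Consider the convex set where $\|x\|\le1$ and $\max_l|\langle x,\bar w_l(t)\rangle|\le C\zeta$. There $|\Gamma_t|\le C\zeta^p$. By Lemma B.2(2), the derivative of $\Gamma_t$ along a unit vector $e$ has modulus at most

$$C\zeta^{p-1}\sum_{l\in\mathcal S}b_l|\langle e,\bar w_l\rangle|+C\zeta^p\le C\zeta^p .$$

For fast $j$, this set contains $w_j(t)$ and the points $x_j(m)=mv+\sqrt{1-m^2}\,u_j$ with $0\le m\le1/2$. Before escape, $\langle w_j,u_j\rangle^2=1-m_j^2-d_j^2$ stays away from zero. Hence $\langle w_j,u_j\rangle>0$ and $\|w_j-x_j(m_j)\|\le C\zeta^2$. Using (18) and $m_j\ge\mu_3$, we obtain

$$\dot m_j=a_j\big[g(m_j)-\Gamma_t(x_j(m_j))\big]+O(\beta m_j^{p-1}+\zeta^{p+2}).$$

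For $m\in[\mu_3,1/2]$, put $\psi_j(t,\Theta(m))=\Gamma_t(x_j(m))/g(m)$. Extend $\psi_j$ by its endpoint values in the second argument, and by zero for $t>T$. Before escape, $\theta_j=\Theta(m_j)$ satisfies

$$\dot\theta_j=a_j(1-\psi_j(t,\theta_j))+O(\beta+\zeta^3),\qquad|\psi_j|\le C\zeta,\qquad|\partial_\theta\psi_j|\le C\zeta^{p-1}. \tag{19}$$

The last bound follows from $\partial_\theta\psi_j=\partial_m\Gamma_t(x_j(m))-\Gamma_t(x_j(m))\,g'/g$ and $|g'/g|\le C/m$.

Let $\bar\theta_j$ solve (19) without its error term, starting from $\theta_j(0)$, and let $\bar\tau_j$ be its first zero. Its slope lies in $[1/2,3]$. Since $\zeta^{p-1}T\to0$, the flow of this equation changes distances by a factor in $[1/2,2]$. Moreover, $T(\beta+\zeta^3)=o(\Delta)$ by the choice of $\delta$. Therefore

$$|\tau_j-\bar\tau_j|\le\Delta\qquad\text{whenever }\tau_j<\infty. \tag{20}$$

**Step 3. Conditional independence.** Condition on $\mathcal A$, on all $u_j$, and on the slow pairs $(a_l,m_l(0))$. This determines the functions $\psi_j$. Their bounds use only the parts of (15) that concern the conditioned variables. The fast pairs $(a_j,\theta_j(0))$ remain independent, each conditioned on being fast. Thus the $\bar\tau_j$ are conditionally independent.

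If $\bar\tau_j\in[t,t+\Delta]$, then $\bar\theta_j(t)\in[-3\Delta,0]$. For given $a_j$, this confines $\theta_j(0)$ to an interval of length $6\Delta$. By (13) and (14), the conditional probability of this event is at most $N^{o(1)}\Delta/T=N^{-1-7\delta+o(1)}$.

The expected number of pairs with $|\bar\tau_j-\bar\tau_l|\le7\Delta$ is therefore at most $|\mathcal A|^2N^{-1-7\delta+o(1)}=N^{1-\delta+o(1)}$. A given interval of length $\Delta$ contains $i$ or more of the $\bar\tau_j$ with probability at most $N^{-4i\delta+o(1)}$.

Apply Markov's inequality to the first count. For the second, take a large fixed $i$ and a union bound over a partition of $[0,T+\Delta]$. Then (20) gives both claims. ∎

### B.4 The properties used by the decoder

Put $J^0=\{j:\tau_j^0\in\mathcal W\}$ and $\mathcal W^+=[T_1/2-10\Delta,T_1+10\Delta]$. In Regime II, set $\beta=\gamma$.

**Proposition B.4.** *In both regimes, the following hold with high probability.*

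- **(E1)** *Both $|J^0|$ and its expectation equal $N^{1+\delta+o(1)}$.*
- **(E2)** *Let $t\le T_1+11\Delta$. If $t<\tau_j$, then $|m_j(t)|\le C\zeta+C(\tau_j-t)^{-1/(p-2)}$. If $t\ge\tau_j$, then $\|w_j(t)-v\|\le Ce^{-c(t-\tau_j)}+C\beta$. A neuron that escapes has $m_j>0$ throughout.*
- **(E3)** *At most $N$ crowded escapes lie in $\mathcal W^+$.*
- **(E4)** *With at most $N$ exceptions, $j\in J^0$ implies $[\tau_j-\Delta,\tau_j+\Delta]\subset\mathcal W$, and $j\notin J^0$ implies $\operatorname{dist}(\tau_j,\mathcal W)>\Delta$.*

*Proof.* **Regime I.** Property (E1) follows from (13), the remark after it, and binomial concentration. Before escape, a fast neuron satisfies $\Theta(m_j(t))\le-\frac12(\min(\tau_j,T)-t)$. Together with (3) and Lemma B.2, this gives (E2). Lemma B.3 gives (E3).

By Lemma B.2(3), an exception in (E4) has $\tau_j^0$ within $C\zeta T$ of an endpoint of $\mathcal W$. By (14), the expected number of such neurons is at most $\zeta N^{1+3\delta+o(1)}=o(N)$.

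**Regime II.** Now $\dot w_j=a_j\phi'(m_j)P_{w_j}v+O(\gamma)$. Define $\mu$ by $\Theta(\mu)=-3T$, so that $\mu\asymp T^{-1/(p-2)}=o(N^{-1/2})$. When $\mu\le m_j\le1/2$,

$$\frac d{dt}\Theta(m_j)=a_j+O(\gamma\mu^{1-p}),\qquad\gamma\mu^{1-p}T\le C\gamma T^3=o(1).$$

A neuron starting below $\mu$ therefore stays below $\Theta^{-1}(1-T)\le C\mu$ and does not escape. A neuron starting at or above $\mu$ satisfies $\Theta(m_j(t))=a_j(t-\tau_j^0)+o(1)$ until it escapes.

Negative overlaps stay above $-C\zeta$, by the parity argument of Lemma B.2. Inequality (17), with error term $C\gamma$, controls neurons after escape. This proves (E2), and shows that $|\tau_j-\tau_j^0|\le1$ whenever either time is at most $T-1$.

On $[0,C\mu]$, the density of $m_j(0)$ is of order $\sqrt N$. On $[T_1/4,T]$, the density of $\tau_j^0$ is thus of order $\sqrt N\mu^{p-1}\asymp N^{1+\delta}/(kT)$. This gives (E1).

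The $\tau_j^0$ are independent. The expected number of pairs in that interval at distance at most $6\Delta$ is $O(N^{2+2\delta}\Delta/T)=O(N^{1-\delta})$. The expected number within $2\Delta$ of an endpoint of $\mathcal W$ is $o(1)$. These two bounds give (E3) and (E4). ∎

## C READING THE CURVE

Put $\nu=N^{-2\delta}/k$. We will read output weights to accuracy $O(\nu)$.

### C.1 The pulse of a free neuron

**Lemma C.1.** *For $\alpha\in[1/2,3]$ and $|m|\le1$, we have $|Z_\alpha(m)|\le C|m|^D(1-m^2)$. If $h$ is a sufficiently small constant, then $M(1/2)>0$ and $M(\alpha')-M(\alpha)\ge c(\alpha'-\alpha)$ for $1/2\le\alpha\le\alpha'\le3$.*

*Proof.* Along the free flow, $d/dt$ acts as $\alpha\mathcal D$, where $\mathcal D=g\,d/dm$. Each application of $\mathcal D$ raises the order of vanishing at zero by $p-2\ge1$, and leaves a factor $1-m^2$. Hence $|\mathcal D^i\chi(m)|\le C_i|m|^i(1-m^2)$. In unit time, $|\bar m|$ and $1-\bar m^2$ change by bounded factors. This proves the first claim.

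Let $\Xi=\chi\circ\Theta^{-1}$. It is positive, and it and all its derivatives vanish at $\pm\infty$. In particular, $\Xi^{(D)}\not\equiv0$. Since $\Theta(\bar m(t))=\Theta(m)+\alpha t$,

$$M(\alpha)=\alpha^{D+2}M_0(\alpha h),\qquad M_0(z)=\max_u|\mathbb E\,\Xi^{(D)}(u+zV)| .$$

The function $M_0$ is Lipschitz, and $M_0(0)>0$. For small $h$, it follows that $M'(\alpha)\ge(D+2)\alpha^{D+1}M_0(\alpha h)-Ch\ge c$ almost everywhere. ∎

### C.2 One pulse inside the network

**Lemma C.2.** *Work on the events of Appendix B. Suppose that $t_0\in\mathcal W^+$ has at most one escape within distance $\Delta$. Put $\mathcal E=\{l:\tau_l<t_0-\Delta\}$ and $\varrho=1-\sum_{l\in\mathcal E}b_l=1-O(\beta)$.*

1. *If neuron $j$ escapes within distance $\Delta$, then $Z(t_0)=Z_{\varrho a_j}(m_j(t_0))+O(\nu)$.*
2. *If no neuron does, then $Z(t_0)=O(\nu)$ and $R(t_0)=\varrho^2+O(\nu)$.*

*Proof.* Let $\mathcal U$ be the complement of $\mathcal E$. In case 2, omit all terms involving $j$. We first treat Regime I, where the choice of $\delta$ gives

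$$k\zeta^p+\beta+k^2\zeta^{2p-1}+\Delta^{-1}\le CN^{-2\delta},\qquad k\beta\zeta^{p-1}+k\zeta^{2p-2}\le C/\Delta. \tag{21}$$

**Step 1. Waiting neurons are weak.** Let $z_l$ be the maximum of $|m_l|$ on $[t_0-\Delta/2,t_0+1]$. Property (E2) and Lemma B.3 give

$$\sum_{l\in\mathcal A\cap\mathcal U,\ l\ne j}z_l^{p-1}\le Ck\beta\zeta^{p-1}+C\sum_{i\ge1}(i\Delta)^{-(p-1)/(p-2)}\le C/\Delta. \tag{22}$$

On this interval, Lemma B.2 bounds the contribution of $\mathcal U$ to the interaction sum in any $F_l$ by

$$C\zeta^p+Ck^{-1}z_l^{p-1}\big(\Delta^{-1}+\mathbf 1_{l\ne j}\big)\le C/k. \tag{23}$$

**Step 2. Escaped neurons have settled.** Let $d=\max_{l\in\mathcal E}\|(I-vv^\top)w_l\|$. The neurons of $\mathcal E$ exert forces $O(\beta d)$ on one another. The computation in (17), with (23), gives

$$\dot d\le-cd+C\beta d+C/k$$

on the interval of Step 1. Hence $d\le C/k$ on $[t_0,t_0+1]$. On this last interval, $\|F_l\|\le C/k$ for $l\in\mathcal E$, so $\sum_{\mathcal E}\|F_l\|^2\le C\beta/k=O(\nu)$.

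**Step 3. Comparison with free neurons.** Moving all of $\mathcal E$ to $v$ changes $F_l$ by $O(\beta/k)$ for each $l\in\mathcal U$. Put $e_0=\zeta^p+\beta/k$. For $l\in\mathcal U$, on $[t_0,t_0+1]$,

$$F_l=\varrho\,\phi'(m_l)P_{w_l}v+O(e_l),\qquad e_l=e_0+k^{-1}z_l^{p-1}\big(\Delta^{-1}+\mathbf 1_{l\ne j}\big). \tag{24}$$

Let $\bar m_l$ solve $\dot{\bar m}_l=\varrho a_lg(\bar m_l)$ from $m_l(t_0)$. Grönwall's inequality over unit time gives $|m_l-\bar m_l|\le Ce_l$. Since $|\chi'(m)|\le C|m|^{p-1}$,

$$\big|\,\|F_l\|^2-\varrho^2\chi(\bar m_l)\big|\le C(z_l^{p-1}e_l+e_l^2).$$

By (21), (22) and the bound on slow overlaps,

$$\sum_{\mathcal U}z_l^{p-1}\le C(1+k\zeta^{p-1}),\qquad\sum_{\mathcal U\setminus\{j\}}z_l^{2p-2}\le C/\Delta .$$

The errors therefore sum to at most

$$C\Big[(1+k\zeta^{p-1})e_0+\frac1{k\Delta}+ke_0^2+\frac1{k^2}\Big]=O(\nu),$$

again by (21). By (2) and (12), $-\frac k\gamma\frac d{dt}L=\sum_la_l^2\|F_l\|^2+O(k\varepsilon)$. Consequently,

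$$-\frac k\gamma\frac d{dt}L(W(t))=\sum_{l\in\mathcal U}(\varrho a_l)^2\chi(\bar m_l(t))+O(\nu). \tag{25}$$

**Step 4. Filtering.** Consider the linear functional that integrates a function $f$ twice and applies $\nabla_h^{D+2}$ at $t_0$. It is bounded by $C\sup_{[t_0,t_0+1]}|f|$, and it equals $\mathbb Ef^{(D)}(t_0+hV)$ for smooth $f$. Apply it to (25). Using (12) and $k\varepsilon/\gamma=O(\nu)$, we get

$$Z(t_0)=\sum_{l\in\mathcal U}Z_{\varrho a_l}(m_l(t_0))+O(\nu).$$

For $l\in\mathcal U\setminus\{j\}$, (E2) gives $|m_l(t_0)|\le C\Delta^{-1/(p-2)}$. By Lemma C.1, these terms sum to $O(k\Delta^{-D/(p-2)})=O(\nu)$. This proves both statements about $Z$.

**Step 5. The level.** In case 2, moving $\mathcal E$ to $v$ in (2) gives, on $[t_0,t_0+1]$,

$$2L-1=\varrho^2-2\varrho\sum_{l\in\mathcal U}b_l\phi(m_l)+\sum_{l,l'\in\mathcal U}b_lb_{l'}\phi(Q_{ll'})+O(\beta/k).$$

By (22), $\sum_{\mathcal U}b_l|m_l|^p\le C\zeta^p+C/(k\Delta)=O(\nu)$. For $l\ne l'$ we have $|\phi(Q_{ll'})|\le C(|m_l|^p+\zeta^p)$, so the off-diagonal terms also sum to $O(\nu)$. The diagonal terms equal $\sum_{l=1}^kb_l^2-O(\beta/k)$. Now (12) gives $R(t_0)=\varrho^2+O(\nu)$.

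**Regime II.** Property (E2) gives $\|F_l\|=O(\gamma)$ for $l\in\mathcal E$, and (24) holds with $e_l=\gamma$. Since $k\gamma=O(\nu)$, (25) follows, and Step 4 is unchanged. Both $R(t_0)$ and $\varrho^2$ equal $1+O(\gamma)$. ∎

**Role of Lemma C.2.** At the accuracy needed to tell output weights apart, the rest of the network acts on an escaping neuron through the single observable number $\varrho$.

### C.3 Identifying the neurons

**Proposition C.3.** *With high probability, $|\widehat J\,\triangle\,J^0|\le CN$.*

*Proof.* By Lemma C.2(2), every peak lies within $\Delta$ of an escape. At most $4N$ peaks lie within $\Delta$ of a crowded escape or of an exception in (E4). Every other peak lies within $\Delta$ of $\tau_j$ for some uncrowded, unexceptional $j\in J^0$. All but $2N$ members of $J^0$ are of this kind. Fix one.

Lemma C.2 applies, with a single value of $\varrho$, throughout $[\tau_j-3\Delta,\tau_j+\Delta]$. It also gives $Z=O(\nu)$ on $(\tau_j+\Delta,\tau_j+3\Delta]$. By Lemma C.1 and (E2), the inequality $|Z(t)|\ge M(1/2)$ can hold on these intervals only when $|t-\tau_j|\le C$.

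The maximizers in (5) lie in a fixed compact subset of $(0,1)$. By (E2), $m_j$ crosses that subset continuously within bounded time of $\tau_j$. The grid spacing is $\eta\le\nu$, so the largest grid value of $|Z|$ near $\tau_j$ is $M(\varrho a_j)+O(\nu)$. This exceeds $M(1/2)$.

Thus exactly one peak $t$ lies within $\Delta$ of $\tau_j$, and it satisfies

$$|Z(t)|=M(\varrho a_j)+O(\nu),\qquad R(t-2\Delta)=\varrho^2+O(\nu).$$

Lemma C.1 gives $\widehat a=a_j+O(\nu)$. The decoder therefore selects $j$, unless another weight lies within $C\nu$ of $a_j$.

The other weights are independent of $(a_j,m_j(0))$. The expected number of $j\in J^0$ with such a neighbor is at most $Ck\nu\,\mathbb E|J^0|=N^{1-\delta+o(1)}$. Markov's inequality completes the proof. ∎

### C.4 Proof of Theorems 3.2 and 3.3

Let $\Sigma^0=\sum_{j\in J^0}(w_{j,0}w_{j,0}^\top-I/N)$. Condition on all pairs $(a_j,m_j(0))$. This fixes $J^0$ and leaves the $u_j$ independent and uniform. The conditional mean of $\Sigma^0$ is

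$$\lambda\,(vv^\top-I/N),\qquad\lambda=\sum_{j\in J^0}\frac{Nm_j(0)^2-1}{N-1}.$$

Uniformly over $J^0$, $Nm_j(0)^2$ tends to infinity in Regime I and to zero in Regime II. In both cases, $|\lambda|\ge|J^0|/(2N)=N^{\delta+o(1)}$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2). For independent centered symmetric $N\times N$ matrices $X_j$ with $\|X_j\|\le1$ and $\|\sum_j\mathbb EX_j^2\|\le s^2$, it states that

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2s^2+2u/3}\Big).$$

Take $X_j$ to be $w_{j,0}w_{j,0}^\top$ minus its conditional mean. Since $|m_j(0)|\le C\zeta$, we may take $s^2=C|J^0|\zeta^2$. With high probability, $\Sigma^0$ is within $N^{\delta/2+o(1)}$ of its conditional mean.

The decoder's mistakes may depend on the $u_j$, so we bound their effect uniformly. For a fixed unit vector $e$ and a fixed set $J$ of at most $CN$ indices, (11) gives

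$$\mathbb P\Big(\sum_{j\in J}\langle e,w_{j,0}\rangle^2>C'\log N\Big)\le2^{CN}N^{-C'N/4}.$$

Take a union bound over a $1/4$-net of size at most $9^N$ and over at most $(k+1)^{CN}$ sets. For $C'$ large, with high probability every such set satisfies $\|\sum_{j\in J}w_{j,0}w_{j,0}^\top\|\le2C'\log N$. Proposition C.3 then gives $\|\widehat\Sigma-\Sigma^0\|\le C\log N$. Therefore

$$\|\widehat\Sigma/\lambda-vv^\top\|\le N^{-\delta/2+o(1)} .$$

The eigenvalue of $\widehat\Sigma/\lambda$ with the largest modulus is thus $1+o(1)$. Projecting its eigenvector equation onto $v^\perp$ gives $\|(I-vv^\top)\widehat v\|\le N^{-\delta/2+o(1)}$. Hence $\min_\pm\|\widehat v\pm v\|\le N^{-\delta/3}$ in both regimes.

Finally, in Regime I, Lemma B.2 and (2) give $|L(W(t))-1|\le C(\beta+\zeta^p+1/k)=o(1/N)$ on $[0,T]$. Lemma B.1 transfers this bound to the iterates $W_n$. ∎
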